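# Approximating the Cheapest Input Matrix with a Fixed Number of Inputs and Forbidden Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a state transition matrix (STM) of order $n$ with known left eigenbases, we study the design of an input matrix that has a prescribed number of columns and makes the system controllable. Zhang and Zhou approximated the sparsest such matrix within a factor $O(k_{\max}\log n)$, where $k_{\max}$ is the largest geometric multiplicity. We allow each link from an input to a state to have its own nonnegative cost, or to be forbidden. Let $q$ be the number of distinct columns of the cost matrix, and let $\kappa=\min\{q,2k_{\max}\}$. We give a zero-error randomized algorithm with expected polynomial running time and approximation ratio
$$\frac{16\,\kappa}{\ln(1+\kappa/\ln n)}+4 .$$
This is $O(k_{\max}+\log n)$ for arbitrary costs, and $O(\log n)$ whenever $q=O(\log n)$. For every polynomial-time computable polylogarithmic bound on $\kappa$, we prove that the order of this ratio is optimal unless NP = RP, even if all permitted links have unit cost. For unrestricted $\kappa$ the algorithm also achieves the ratio $O(\sqrt{n/\log n})$, while the underlying linear relaxation has integrality gap $\Omega(\sqrt n/\log n)$.

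## 1. Introduction

In a large network, connecting control signals to the state variables can be a substantial part of the design cost. This has led to many studies of input selection under a controllability requirement; see Liu et al. (2011) and the survey of Ballotta et al. (2026).

For a numerically given STM, Olshevsky (2014) showed that the number of actuated states can be minimized within a factor $O(\log n)$, and that this order is optimal unless P = NP. Ballotta and Joseph (2026) studied the selection of whole columns from a given input matrix, and related it to set multicover. Selection under a prescribed input pattern with costs has been considered for structural controllability, where the nonzero entries of the STM are free parameters (Moothedath et al., 2017; Dey et al., 2018).

The closest work to ours is that of Zhang and Zhou (2018). They fixed the number of inputs, admitted repeated eigenvalues, and characterized the feasible sparsity patterns by an independent-matching condition. Their Theorem 7 shows that a greedy choice of states followed by graph coloring approximates the sparsest pattern within $O(k_{\max}\log n)$. A related two-step greedy method for singular systems was proposed by Zhang and Zhang (2020).

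The coloring step requires that a chosen state can be connected to any input at the same price. This fails when a signal is available only in part of the network, or when wiring costs depend on distance. It is therefore natural to ask what can be guaranteed when the inputs are not interchangeable, and how the guarantee must depend on $k_{\max}$. Our answers involve the function
$$\rho(\kappa,n)=\frac{\kappa}{\ln(1+\kappa/\ln n)}. \tag{1}$$

The contributions are threefold. Firstly, we bound the sampling rate at which a fractional solution of the independent-matching condition yields an integral one (Theorem 1). Secondly, assuming that the eigenbases are available, we obtain a zero-error randomized $(16\rho(\kappa,n)+4)$-approximation for arbitrary link costs and forbidden links (Theorem 2). Here $\kappa=\min\{q,2k_{\max}\}$, and $q$ counts the classes of inputs with identical costs. Thus the product $k_{\max}\log n$ is replaced by at most a constant times the sum $k_{\max}+\log n$, for a more general problem. Thirdly, we prove a matching NP-hardness bound for polylogarithmic $\kappa$, and extend it to some larger $\kappa$ under quasi-polynomial reductions (Theorem 3). In particular, once links can be forbidden, no logarithmic ratio is possible for general STMs unless NP = RP. Theorem 4 gives an unconditional integrality gap for $\kappa$ up to order $\sqrt n$.

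Several ingredients have precedents. Dong and Geelen (2017) combined Rado's theorem with a coupon-collector estimate to find transversal bases in random subsets; Lemma 4 follows that approach. Goel et al. (2008) studied perfect matchings under sampling through cuts, with layered lower-bound examples. Rounding a flow by a union bound over cuts is standard in directed network design (Berman et al., 2013; Chlamtáč et al., 2016). That bound costs a factor linear in the number of nodes, and Lemma 3 saves a logarithm over it. Label Cover reductions for simultaneous path problems appear in Khodaverdian et al. (2016).

Section 2 formulates the problem. Section 3 proves the sampling criterion, and Section 4 presents the algorithm. Section 5 contains the lower bounds, and Section 6 concludes.

**Notations:** We write $[n]=\{1,\dots,n\}$ and assume $n\ge2$. For a nonnegative measure $\mu$ on a finite set, $|\mu|$ is its mass and $\|\mu\|$ its Euclidean norm. Its image under a partial map $\pi$ is $\pi_*\mu$; mass outside the domain of $\pi$ is discarded. Our digraphs have a source $\mathrm{src}$ and a sink $\mathrm{snk}$, and their other nodes are called *inner*.

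## 2. Problem Formulation and Preliminaries

Consider the system $\dot x=Ax+Bu$ with $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times l}$ and $l\le n$. Let $\lambda_1,\dots,\lambda_p$ be the distinct eigenvalues of $A$, with geometric multiplicities $k_1,\dots,k_p$. Let the columns of $X_i\in\mathbb C^{n\times k_i}$ form a left eigenbasis for $\lambda_i$. As in Zhang and Zhou (2018), the $X_i$ are assumed to be available, and linear algebra on them is exact and takes polynomial time.

A *link* $(j,c)\in[n]\times[l]$ joins state $j$ and input $c$. It has a cost $w_{jc}\in\mathbb Q_{\ge0}\cup\{\infty\}$, and is *forbidden* if $w_{jc}=\infty$. Two inputs belong to the same *class* if their columns in $w$ are equal. The number of classes is $q$.

- ***Minimal cost controllability problem* ($l$-MCCP):** find $B\in\mathbb R^{n\times l}$ such that $(A,B)$ is controllable and $\sum_{B_{jc}\ne0}w_{jc}$ is minimum.

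We assume that the optimum $\mathrm{OPT}$ is finite. The minimal sparsity problem $l$-MSCP of Zhang and Zhou is the case $w\equiv1$, in which $q=1$.

**Definition 1.** Let $X^{\intercal}$ be a $k\times n$ matrix of rank $k$. Identify state $j$ with its $j$th column, so that independence, span, bases and the rank $\operatorname{rk}$ are defined for sets of states. An *independent matching* is a set of links with distinct inputs and with distinct, independent states. It is *full* if it has $k$ links. A set of links is *feasible* if, for every $i$, it contains a full independent matching for $X_i^{\intercal}$.

**Lemma 1** (Zhang and Zhou, 2018, Theorems 1 and 2). *A set of links contains the support of a real $B$ with $(A,B)$ controllable if and only if it is feasible. In that case such a $B$ can be constructed deterministically in polynomial time.*

For a set $Z$ of links and $W\subseteq[l]$, let $N_Z(W)$ be the set of states joined by $Z$ to an input **outside** $W$. Put
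$$\operatorname{def}_Z(W)=k-|W|-\operatorname{rk}N_Z(W).$$

**Lemma 2** (Rado's theorem in defect form; see Schrijver, 2003). *The largest independent matching in $Z$ has $k-\max_{W\subseteq[l]}\operatorname{def}_Z(W)$ links.*

We also need some properties of (1). Put $L=\ln n$, $\beta=\ln(1+\kappa/L)$ and $\rho=\rho(\kappa,n)$. Then $\rho/L=\int_0^1e^{\beta x}\,dx$. Hence $\rho$ increases with $\kappa$, and convexity gives
$$\kappa=\beta\rho,\qquad e^{\beta/2}\le\rho/L\le e^{\beta},\qquad L\le\rho\le L+\kappa/2. \tag{2}$$

## 3. A Sampling Criterion for Sparsity Patterns of Input Matrices

In this section we fix one $k\times n$ matrix $X^{\intercal}$ of rank $k$. Call $y\in\mathbb R_{\ge0}^{n\times l}$ a *fractional full matching* if its column sums are at most $1$ and its vector $z$ of row sums is a convex combination of incidence vectors of bases. Let $Z(t)$ contain each link $(j,c)$ independently with probability $1-e^{-ty_{jc}}$.

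**Theorem 1** (sampling criterion). *Let $y$ be a fractional full matching with at most $q$ distinct columns. If $t\ge16\rho(q,n)$, then $Z(t)$ contains a full independent matching with probability at least $1-2n^{-2}$.*

The proof exposes the sample in two rounds, and requires one lemma for each. The following estimate is used in the second round.

**Lemma 3.** *Consider a digraph with at most $q$ inner nodes and nonnegative capacities $f$, in which every source–sink cut has capacity at least $1$. Let $t>0$, and keep each arc $(v,v')$ independently with probability $1-e^{-tf(v,v')}$. The probability that no source–sink path is kept is at most $\exp(-te^{-q/t})$.*

**Proof.** By the max-flow min-cut theorem and monotonicity, we may assume that $f$ is an acyclic unit flow and that every node carries flow. Let $F_v$ be $t$ times the flow leaving $v$. In reverse topological order define
$$h_{\mathrm{snk}}=1,\qquad G_v=t\sum_{v'}f(v,v')h_{v'}\quad(v\neq\mathrm{snk}),\qquad h_v=\frac{G_v}{1+F_v}\quad(v\text{ inner}).$$
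Then $0\le h_v\le1$ and $G_v\le F_v$.

We first show that, for $F>0$ and $a,G\in[0,F]$,
$$e^{-a}+(1-e^{-a})e^{-G}\le\exp\Big(-\frac{aG}{1+F}\Big). \tag{3}$$
Let $\psi(a,G)$ be the negative logarithm of the left side. It is symmetric and vanishes when either argument is zero. It is concave in each argument, because a positive combination of exponentials is log-convex. Thus $\psi(a,G)\ge aG\,\psi(F,F)/F^2$. Moreover $\ln(2-e^{-F})\le F/(1+F)$: both sides vanish at $0$, and their derivatives satisfy $1/(2e^F-1)\le1/(1+F)^2$. Therefore $\psi(F,F)=F-\ln(2-e^{-F})\ge F^2/(1+F)$, which proves (3).

Regard the source as processed. Process the inner nodes in topological order, revealing the arcs that enter each one. Let $\Phi$ be the sum of $tf(v,v')h_{v'}$ over all processed nodes $v$ reachable from the source and all unprocessed nodes $v'$. Initially $\Phi=G_{\mathrm{src}}$.

When $v$ is processed, let $a\le F_v$ be $t$ times the flow entering $v$ from reachable nodes. Then $\Phi$ loses $ah_v$, and it gains $G_v$ with conditional probability $1-e^{-a}$. By (3), $e^{-\Phi}$ is a supermartingale. After the last inner node, $e^{-\Phi}$ is the conditional probability that the sink is unreachable. So the failure probability is at most $e^{-G_{\mathrm{src}}}$.

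Finally, follow a random source–sink path, choosing each next arc in proportion to its flow. This path visits an inner node $v$ with probability $F_v/t$. The recursion for $h$ and Jensen's inequality give
$$\frac{G_{\mathrm{src}}}{t}=\mathbb E\prod_{\text{inner }v\text{ on the path}}\frac{F_v}{1+F_v}\ \ge\ \exp\Big(-\sum_{v\text{ inner}}\frac{F_v}{t}\ln\big(1+F_v^{-1}\big)\Big)\ \ge\ e^{-q/t}.\qquad\blacksquare$$

Since $\rho$ is increasing, we may assume that $y$ has exactly $q$ distinct columns. Let $C_1,\dots,C_q$ be the corresponding sets of inputs. For the rest of this section put
$$\rho=\rho(q,n),\qquad\beta=q/\rho,\qquad h=\lfloor\beta/2\rfloor,\qquad\sigma(W)=\sum_{a=1}^q\min\{|C_a\cap W|,|C_a\setminus W|\}.$$
Thus $W$ differs from some union of the $C_a$ in exactly $\sigma(W)$ inputs.

**Lemma 4.** *With probability at least $1-n^{-2}$, the set $Z=Z(8\rho)$ has the following property: whenever $\operatorname{def}_Z(W)\ge1$, we have $\operatorname{def}_Z(W)+\sigma(W)\le h+1$.*

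**Proof.** Let the links arrive at independent exponential times with rates $y_{jc}$, so that $Z(t)$ consists of the arrivals up to time $t$. Fix $W$ and write $\sigma=\sigma(W)$.

Suppose that the current deficiency of $W$ is $d\ge1$. Let $F$ be the set of states spanned by the current $N_Z(W)$, and put
$$\theta_a=\frac{|C_a\cap W|}{|C_a|},\qquad m_a=\sum_{j\notin F}\sum_{c\in C_a}y_{jc}\in[0,|C_a|].$$
Every basis has at least $k-\operatorname{rk}F=|W|+d$ states outside $F$. Hence $\sum_am_a\ge|W|+d$. The columns of $y$ agree within $C_a$, so the deficiency drops by one at rate $\sum_a(1-\theta_a)m_a$. Checking the cases $\theta_a\le\frac12$ and $\theta_a>\frac12$ gives
$$(1-\theta_a)m_a\ge\tfrac12(m_a-\theta_a|C_a|)+\tfrac12|C_a|\min\{\theta_a,1-\theta_a\}.$$
Summing over $a$, the rate is at least $(d+\sigma)/2$.

While the deficiency is positive, the quantity $\operatorname{def}+\sigma$ therefore decreases at least as fast as the number of survivors among independent exponential clocks of rate $\frac12$. It starts at $k-|W|+\sigma\le n$. Consequently, for $d\ge1$,
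$$\Pr\big[\operatorname{def}_{Z(t)}(W)\ge d\big]\le(ne^{-t/2})^{d+\sigma}. \tag{4}$$

There are at most $n$ values of $\sigma$, and at most $2^qn^\sigma$ sets $W$ for each value. A violation of the asserted property requires $\operatorname{def}+\sigma\ge m(\sigma):=\max\{\sigma+1,h+2\}$. Take $t=8\rho$, and use $n^\sigma\le n^{m(\sigma)-1}$ and $n^2e^{-4\rho}\le e^{-2\rho}$. The probability of a violation is at most
$$\sum_\sigma2^qn^{-1}e^{-2\rho\,m(\sigma)}\le2^qe^{-2\rho(h+2)}\le2^qe^{-q-2\rho}\le n^{-2}.\qquad\blacksquare$$

**Proof of Theorem 1.** It suffices to treat $t=16\rho$. Write $Z=Z_1\cup Z_2$, where $Z_1,Z_2$ are independent copies of $Z(8\rho)$. Fix $Z_1$ with the property in Lemma 4. By Lemma 2 it contains an independent matching $I$ with $|I|\ge k-1-h$. For $I'\subseteq I$, write $S(I')$ and $C(I')$ for its sets of states and inputs.

*Step 1: describing an obstruction.* A *record* is a tuple $(E,I',G,W_0)$, with $E,W_0\subseteq[l]$, $I'\subseteq I$ and $G\subseteq[n]$, such that:

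- each of $E$, $I\setminus I'$, $G$ and $W_0$ has at most $h$ elements;
- $G$ is disjoint from $S(I')$, and $G\cup S(I')$ is independent;
- $W_0$ is disjoint from $C(I')$, and $|W_0|+|I'|+|G|\le k-1$.

There are at most $(2n^h)^4$ records. The *cells* of a record are the singletons of $E$ and the nonempty sets $C_a\setminus E$. For $W\subseteq[l]$, let $J_W$ be the set of states matched by $I'$ to inputs outside $W$.

The record is *obstructed* if there is a union of cells $W$ such that
$$W_0\subseteq W\subseteq W_0\cup C(I')\qquad\text{and}\qquad N_{Z_2}(W)\subseteq\operatorname{span}(G\cup J_W).$$

We claim that some record is obstructed if $Z$ has no full independent matching. By Lemma 2, choose $W$ with $\operatorname{def}_Z(W)\ge1$. Then also $\operatorname{def}_{Z_1}(W)\ge1$, so $\sigma(W)\le h$. Thus $W$ is a union of cells for some $E$ with $|E|\le h$.

Let $J$ be the set of states matched by $I$ outside $W$. Extend $J$, by a disjoint set $G$, to a maximal independent subset of $N_Z(W)$. Since $|J|+|W|\ge|I|$,
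$$|G|\le k-1-|W|-|J|\le h.$$
Next extend $G\cup J$ to a maximal independent subset of $G\cup S(I)$. Write it as a disjoint union $G\cup S(I')$ with $I'\subseteq I$. Then $J_W=J$ and $|I'|+|G|\ge|I|$, so $|I\setminus I'|\le h$. With $W_0=W\setminus C(I')$ we obtain
$$|W_0|+|I'|+|G|=|W|+|J|+|G|\le k-1.$$
In particular $|W_0|\le k-1-|I|\le h$. This is an obstructed record, as claimed.

*Step 2: a digraph for a fixed record.* Extend $G\cup S(I')$ by a disjoint set $H$ to a basis $\mathcal B_0$. Then $|H|\ge|W_0|+1$.

Every basis $\mathcal B$ has a bijection onto $\mathcal B_0$ that sends each state $j$ to an element with nonzero coefficient in the expansion of $j$ in $\mathcal B_0$. Indeed, take a nonzero term in the determinant of the change of basis. (This is the linear case of the exchange theorem of Brualdi, 1969.) Average these bijections over a convex decomposition of $z$. For each $j$ with $z_j>0$ we get a probability distribution $\varphi_j$ on $\mathcal B_0$, supported on the nonzero coefficients of $j$, such that $\sum_jz_j\varphi_j(b)=1$ for all $b\in\mathcal B_0$.

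Give the triple $(j,c,b)$ the mass $y_{jc}\varphi_j(b)$. The triples containing a given $b$ have total mass $1$, and those containing a given $c$ have total mass at most $1$. We can generate $Z_2$ by keeping each triple independently with probability $1-\exp(-8\rho\,y_{jc}\varphi_j(b))$ and then forgetting $b$.

Take the cells as inner nodes, and place the elements of $\mathcal B_0$ and the inputs as follows:

- place $H$ and $W_0$ at the source;
- for $(b,c)\in I'$, place both $b$ and $c$ at the cell containing $c$;
- place $G$ and all remaining inputs at the sink.

A triple $(j,c,b)$ contributes its mass to the capacity of the arc from the node of $b$ to the node of $c$. Consider a set of nodes containing the source but not the sink. The capacity leaving it is at least the number of basis elements placed in it minus the number of inputs placed in it. This difference is $|H|-|W_0|\ge1$. So Lemma 3 applies, an arc being kept when one of its triples is kept.

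Suppose that $W$ obstructs the record. Consider the node set consisting of the source and the cells contained in $W$. The inputs placed in it are exactly those of $W$, and the basis elements placed outside it are exactly those of $G\cup J_W$. A kept triple $(j,c,b)$ leaving this set would have $c\notin W$ and $b\notin G\cup J_W$. Then $j\in N_{Z_2}(W)$ and $j\notin\operatorname{span}(G\cup J_W)$, a contradiction. Hence no source–sink path is kept.

*Step 3: summing over records.* By (2), $(q+h)/(8\rho)\le\beta/8+\beta/(16\rho)\le\beta/4$. Therefore
$$8\rho\,e^{-(q+h)/(8\rho)}\ge8Le^{\beta/4}\ge8L+2\beta L.$$
By Lemma 3, each record is obstructed with probability at most $n^{-8-2\beta}$. There are at most $16n^{2\beta}$ records, so some record is obstructed with probability at most $16n^{-8}\le n^{-2}$. Adding the failure probability of Lemma 4 completes the proof. $\blacksquare$

## 4. Approximation Algorithm for the $l$-MCCP

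Let $P_i$ be the convex hull of the incidence vectors of those full independent matchings for $X_i^{\intercal}$ that use no forbidden link. With variables only for the permitted links, consider
$$\mathrm{LP}=\min\Big\{\sum w_{jc}x_{jc}\ :\ x\ge y^i,\ \ y^i\in P_i\ \ (i=1,\dots,p)\Big\}. \tag{5}$$
Lemma 1 gives $\mathrm{LP}\le\mathrm{OPT}$. Linear optimization over $P_i$ is a weighted matroid intersection problem, which is solvable in polynomial time (Schrijver, 2003). By the equivalence of optimization and separation (Grötschel et al., 1988), so is (5).

For an integer $K\in[n]$, let $p_K$ be the number of eigenvalues with $k_i>K$. The choice $K=k_{\max}$ gives $p_K=0$. A smaller $K$ is useful when only a few eigenvalues have high multiplicity.

**Algorithm 1: Sampling and repair for the $l$-MCCP**

1. Find an optimal solution $x$ of (5), and average its columns within each input class.
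2. Put $\rho=\rho(\min\{q,2K\},n)$, and choose an integer $t\in[16\rho,16\rho+2]$.
3. Form $Z$ by including each permitted link independently with probability $\min\{1,tx_{jc}\}$.
4. For each $i$ for which $Z$ has no full independent matching, add a cheapest one.
5. If the cost exceeds $(t+p_K+2)\mathrm{LP}$, discard $Z$ and return to Step 3. Otherwise construct $B$ by Lemma 1.

**Theorem 2** (performance of Algorithm 1). *Given the eigenbases and an instance with finite optimum, Algorithm 1 runs in expected polynomial time. Its output always makes $(A,B)$ controllable and costs at most*
$$\big(16\rho(\min\{q,2K\},n)+p_K+4\big)\,\mathrm{LP}.$$
*In particular, $K=k_{\max}$ gives the ratio $16\rho(\kappa,n)+4$ with $\kappa=\min\{q,2k_{\max}\}$.*

**Proof.** Permuting the inputs within a class preserves the costs and every $P_i$. After Step 1, $x$ is therefore still optimal, and it dominates points $y^i\in P_i$ with at most $q$ distinct columns. Each $y^i$ is a fractional full matching. Since $\min\{1,tx_{jc}\}\ge1-e^{-ty^i_{jc}}$, the sample in Step 3 stochastically contains the set $Z(t)$ of Section 3 for $y^i$.

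We claim that an eigenvalue with $k_i\le K$ needs repair with probability at most $2n^{-2}$. If $q\le2K$, this is Theorem 1.

Otherwise, repeatedly replace two columns of $y^i$ by their sum, as long as there are two with combined mass at most $1$. In the end either one column remains, or any two columns have combined mass above $1$. The total mass is $k_i$, so at most $2k_i\le2K$ columns remain. The result is a fractional full matching, and merging the inputs in $Z(t)$ gives exactly its sampling distribution. An independent matching for the merged inputs lifts to one for the original inputs. The claim again follows from Theorem 1.

A cheapest full independent matching for $\lambda_i$ costs at most $\sum w_{jc}y^i_{jc}\le\mathrm{LP}$. Thus one pass through Steps 3 and 4 produces a feasible set of expected cost at most
$$(t+p_K+2pn^{-2})\,\mathrm{LP}\le(t+p_K+1)\,\mathrm{LP}.$$
If $\mathrm{LP}=0$, the pass is accepted with probability one. Otherwise, by Markov's inequality, it is accepted with probability at least $1/(t+p_K+2)$. The theorem follows. $\blacksquare$

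**Corollary 1.** *Under the assumptions of Theorem 2, the following ratios are achieved in expected polynomial time:*

1. *$16(k_{\max}+\ln n)+4$, for arbitrary costs;*
2. *$O(\sqrt{n/\log n})$, for arbitrary costs;*
3. *$16\ln n+8q+4$, for arbitrary multiplicities;*
4. *$O(\log n)$, if $w_{jc}=a_jb_c$ with arbitrary state costs $a_j\in\mathbb Q_{\ge0}\cup\{\infty\}$ and input prices $1\le b_c\le n^{O(1)}$.*

**Proof.** Statements 1 and 3 follow from (2). For Statement 2, take $K=\lceil\sqrt{n\ln n}\rceil$. Then $p_K\le n/K$ and $\rho(2K,n)=O(K/\ln n)$. For Statement 4, round each $b_c$ up to a power of two. This at most doubles the costs and leaves $O(\log n)$ classes. $\blacksquare$

Statement 3 with $q=1$ covers the $l$-MSCP, with or without forbidden states.

**Remark 1.** For small $k_{\max}$, a plain union bound gives better constants. After the merging in the proof of Theorem 2, there are at most $4^{k_i}$ sets $W$. The inputs of $W$ carry mass at most $|W|$, so a deficiency $d\ge1$ drops at rate at least $d$. The clock comparison of Lemma 4 then bounds the probability of repair by $4^{k_i}k_ie^{-t}$. Run Algorithm 1 with $K=k_{\max}$ and with $\ln n+k_{\max}\ln4$ in place of $16\rho$. Since $\sum_ik_i\le n$, the resulting ratio is $\ln n+k_{\max}\ln4+4$.

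## 5. Lower Bounds for the $l$-MCCP

We now show that the function $\rho$ reflects the complexity of the problem itself.

**Theorem 3** (inapproximability). *Let $K(n)$ be a positive integer function computable in time polynomial in $n$. Consider the instances of the $l$-MCCP with $l=k_{\max}\le K(n)$, with costs in $\{1,\infty\}$, and with a diagonalizable integer STM given together with integer eigenbases. Approximating $\mathrm{OPT}$ on these instances within $2^{-15}\rho(K(n),n)$, for all large $n$, is*

1. *NP-hard, if $K(n)\le(\ln n)^{O(1)}$;*
2. *NP-hard under quasi-polynomial reductions, if $K(n)\le2^{(\ln n)^{\alpha}}$ for a constant $\alpha<1/2$.*

These instances have $\kappa\le q\le K(n)$. In the first range, the best ratio of a randomized polynomial-time algorithm on instances with $\kappa\le K(n)$ is therefore $\Theta(\rho(K(n),n))$, unless NP = RP. For example, it is $\Theta(\log^2n/\log\log n)$ when $K(n)=\lceil\log_2n\rceil^2$.

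### 5.1 From Path Systems to STMs

A *path system* has a source, a sink, $k-1$ inner nodes, a set $\Xi$ of *switches*, and $\tau\ge1$ *tests*. Every switch has a fixed head, which is an inner node or the sink. In each test, a switch is either absent or is given a tail, which is the source or an inner node. A set $\Omega\subseteq\Xi$ *passes* a test if its arcs in that test contain a source–sink path.

The next lemma realizes such a system by prescribing left eigenvectors, as Olshevsky (2014) did for hitting sets.

**Lemma 5.** *Given a path system and $n\ge\tau k+|\Xi|+k$, one can construct in time polynomial in $n$ a diagonalizable integer STM of order $n$, its integer eigenbases, and a set of permitted links with $l=k_{\max}=k$. There is one permitted link for each switch, and there are $k$ auxiliary links. The switches of any feasible set of permitted links pass all tests. Conversely, a set of switches passing all tests is feasible together with the auxiliary links.*

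**Proof.** Let $n_0=n-\tau k-1$. Define $A=T^{-1}\Lambda T$, where
$$T=\begin{bmatrix}I_{\tau k}&R&0\\0&I_{n_0}&\mathbf 1\\0&0&1\end{bmatrix},\qquad\Lambda=\operatorname{diag}(I_k,2I_k,\dots,\tau I_k,\tau+1,\dots,\tau+n_0+1).$$
Here $\mathbf 1$ is the all-ones column, and $R$ is defined as follows. Among the $n_0$ middle states, reserve one for each switch and one for each inner node. Index the $i$th block of $k$ rows by the source and the inner nodes. Within this block:

- the column of a switch is the unit vector of its tail in test $i$, or zero if the switch is absent;
- the column of an inner node is the unit vector of that node;
- the other columns of $R$ are zero.

The matrix $T$ is integer and unitriangular, so $A$ is integer. The rows of $T$ form its left eigenbases.

Index the inputs by the inner nodes and the sink. Permit the link from each switch state to the input of its head. The auxiliary links join each inner-node state to the input of the same node, and join the last state to the input of the sink. This last link alone is a full independent matching for each eigenvalue larger than $\tau$.

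For an eigenvalue $i\le\tau$, view the switch links as the arcs of test $i$, and the links of the inner nodes as loops. A full independent matching is a set of arcs with exactly one leaving every node except the sink, and exactly one entering every node except the source. Such a set contains a source–sink path. Conversely, a path together with the loops at the inner nodes that it avoids is such a set. $\blacksquare$

### 5.2 Label Cover and Auxiliary Families

A Label Cover instance of size $m$ is a bipartite multigraph with at most $m$ edges. Each edge carries a partial map $\pi:\Sigma\to\Sigma$, where $\Sigma=[m]$. A labeling of the vertices satisfies an edge if $\pi$ maps its left label to its right label. The *value* is the largest fraction of edges satisfied by a labeling.

**Lemma 6** (Dinur and Steurer, 2014, Corollary 1.4; Arora et al., 1998, with Raz, 1998). *For every constant $c>0$, it is NP-hard to distinguish value $1$ from value at most $(\log m)^{-c}$. Distinguishing value $1$ from value at most $2^{-\sqrt{\log_2m}}$ is NP-hard under quasi-polynomial reductions.*

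We need a regular form with small right degree. Its proof uses the expander degree reduction of Moshkovitz and Raz (2010).

**Lemma 7.** *Given an instance of size $m$ and a rational $\varepsilon\in(0,\frac12)$, one can construct in time polynomial in $m$ and $1/\varepsilon$ the following data: sets $U,V$ with $|U|\le m$ and $|V|\le m^2$; an integer $\delta\le\varepsilon^{-O(1)}$; and, for $(v,\eta)\in V\times[\delta]$, an element $u(v,\eta)\in U$ and a partial map $\pi_{v,\eta}:\Sigma\to\Sigma$. They have these properties.*

*(a) If $(v,\eta)$ is uniform, then $u(v,\eta)$ is uniform on $U$.*

*(b) If the value is $1$, there are labels $a_u,b_v$ with $\pi_{v,\eta}(a_{u(v,\eta)})=b_v$ for all $v,\eta$.*

*(c) Suppose the value is at most $\varepsilon$. Let $\nu_u$, $u\in U$, be nonnegative measures on $\Sigma$ of mass at most $t$, and put $\mu_v=\mathbb E_\eta(\pi_{v,\eta})_*\nu_{u(v,\eta)}$. Then $\mathbb E_v\|\mu_v\|^2\le3\varepsilon t^2$.*

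**Proof.** Let the instance have $m_0$ edges. Replace each left vertex of degree $d$ by $d$ copies. Give each copy $m_0$ edges by cycling through the $d$ original ones. Each original edge now occurs at most $d\lceil m_0/d\rceil\le2m_0$ times among $m_0^2$ edges. Fixing the right labels and optimizing each left label separately shows that the value at most doubles. Value $1$ is preserved.

Let $U$ be the set of copies and $V$ the new edge set. On the edges at each right vertex, place a $\delta$-regular multigraph whose walk matrix has norm at most $\sqrt\varepsilon$ on the vectors orthogonal to the constants. Powers of explicit constant-degree expanders provide such graphs (see Arora and Barak, 2009). Let $u(v,\eta)$ and $\pi_{v,\eta}$ be the left end and the map of the $\eta$th neighbor of $v$. Properties (a) and (b) are immediate.

For (c), first let every $\nu_u$ be a unit point mass, so that the $\nu_u$ define a left labeling. At a fixed right vertex, let $\theta_b$ be the fraction of its edges that project to the label $b$. By expansion, the average of $\|\mu_v\|^2$ over these edges is at most
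$$\sum_b(\theta_b^2+\varepsilon\theta_b)\le\max_b\theta_b+\varepsilon.$$
Averaging over all edges gives at most $2\varepsilon+\varepsilon$. A general family is dominated by $t$ times a convex combination of families of point masses, so (c) follows by convexity. $\blacksquare$

Put $r=\lceil\log_2m\rceil$. We use two standard families of maps.

**Hash functions.** For an integer $M\ge2$, there is an explicit indexed family $\mathcal F$ of maps $\Sigma\to[M]$, with $M\le|\mathcal F|\le(Mr/\varepsilon)^{O(1)}$, under which two distinct labels collide with probability at most $1/M+\varepsilon$. To construct it, take a prime $P$ between $\max\{M,r/\varepsilon\}$ and twice that number. Encode the labels as $0/1$ polynomials of degree less than $r$, and evaluate at a random point modulo $P$. Then apply a random map $x\mapsto((ax+b)\bmod P)\bmod M$ with $a\ne0$, whose collision probability is at most $1/M$ (Carter and Wegman, 1979).

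Expanding the square, as in the leftover hash lemma (Impagliazzo et al., 1989), gives for every nonnegative measure $\mu$ on $\Sigma$
$$\mathbb E_{f\in\mathcal F}\Big\|f_*\mu-\frac{|\mu|}{M}\mathbf 1\Big\|^2\le\|\mu\|^2+\varepsilon|\mu|^2. \tag{6}$$

**Universal sets.** There is a family $\mathcal G$ of maps $\Sigma\to\{0,1\}$ such that every assignment on at most $r$ labels extends to a member of $\mathcal G$. It has size $2^rr^{O(\log r)}\log m=m^{1+o(1)}$ and is constructible in polynomial time (Naor et al., 1995).

### 5.3 Proof of Theorem 3

The construction has two chains of layers. Hashing makes a small set of switches lose most of its reachable members in each layer. At the end, few enough remain to be blocked by a set-cover gadget of the type introduced by Lund and Yannakakis (1994).

*Parameters.* Take a Label Cover instance of large size $m$, and put
$$n=m^8,\qquad\rho=\rho(K(n),n),\qquad M=8t,\qquad D=\max\{1,\lceil\log_2(128t/r)\rceil\},\qquad\varepsilon=(256t)^{-7},$$
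where $t$ is any integer in $[2^{-11}\rho,2^{-10}\rho]$. Then
$$128t/r\le2^D\le256t. \tag{7}$$
By (2), $t\le\ln n+K(n)$. In either case of the theorem, Lemma 6 thus allows us to assume that the value is $1$ or at most $\varepsilon$. Apply Lemma 7.

*Nodes and switches.* The inner nodes are the triples $(\chi,s,\gamma)\in\{0,1\}\times[D-1]\times[M]$. With $\beta=K(n)/\rho$, (2) gives $128t/r\le\rho/\ln n\le e^\beta$. Hence $D-1\le\beta/\ln2$, and
$$k-1=16t(D-1)\le\frac{K(n)}{64\ln2}<K(n).$$
So $k\le K(n)$.

Let $\mathcal Q=U\times V\times\mathcal F\times U$ be the set of *questions*. A switch consists of a chain $\chi\in\{0,1\}$, a layer $s\in[D]$, a question, and an *answer* $(a,\gamma,a^*)\in\Sigma\times[M]\times\Sigma$. Its head is $(\chi,s,\gamma)$ if $s<D$, and the sink if $s=D$.

*Tests.* A *seed* consists of
$$v',v'',v^*\in V,\qquad\eta_0,\dots,\eta_{D-1},\eta_0^*,\eta_1^*\in[\delta],\qquad f_1,\dots,f_D\in\mathcal F.$$
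Set $v_s=v'$ for even $s$ and $v_s=v''$ for odd $s$, and set $u^*_\chi=u(v^*,\eta^*_\chi)$. There is one test for each seed and each $g\in\mathcal G$. In chain $\chi$ and layer $s$, only switches with the question
$$Q_{\chi,s}=\big(u(v_{s-1},\eta_{s-1}),\ v_s,\ f_s,\ u^*_\chi\big)$$
can be present. The tail of such a switch is the source if $s=1$. If $s>1$, its tail is
$$\big(\chi,\ s-1,\ f_{s-1}(\pi_{v_{s-1},\eta_{s-1}}(a))\big),$$
and the switch is absent if this projection is undefined. In layer $D$, presence also requires the *final condition*: the label $\pi_{v^*,\eta^*_\chi}(a^*)$ is defined, and $g$ maps it to $\chi$. We call this label the *final projection* of the switch.

We have $(\delta|\mathcal F|)^{D+2}\le\exp(O(\log^2(tr)))=m^{o(1)}$; this is where $\alpha<1/2$ is used. Hence there are at most $m^{6+o(1)}$ switches and $m^{7+o(1)}$ tests, and $k=m^{o(1)}$. Lemma 5 applies with $n=m^8$. Give every permitted link cost $1$.

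*Completeness.* Suppose the value is $1$, and take labels as in Lemma 7(b). For every chain, layer and question $(u,v,f,u^*)$, select the answer $(a_u,f(b_v),a_{u^*})$. In every test, the selected switches of the chain $\chi=g(b_{v^*})$ form a path. Since $k\le2DM\le2D|\mathcal Q|$,
$$\mathrm{OPT}\le2D|\mathcal Q|+k\le4D|\mathcal Q|. \tag{8}$$

*Soundness.* Suppose the value is at most $\varepsilon$, and let $\Omega$ be a set of at most $tD|\mathcal Q|/4$ switches. We find a test that $\Omega$ fails.

For each chain, layer and question, $\Omega$ defines a list of answers. Give every answer in a list of length $\ell$ the weight $(1+\ell/t)^{-1}$. Each list then has total weight at most $t$.

Choose a seed uniformly, and let $\ell_{\chi,s}$ be the length of the list at $Q_{\chi,s}$. By Lemma 7(a), each $Q_{\chi,s}$ is uniform on $\mathcal Q$. Therefore
$$\mathbb E\sum_{\chi,s}\ell_{\chi,s}\le tD/4. \tag{9}$$

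Ignore the final condition for the moment. Call a switch in the list at $Q_{\chi,s}$ *live* if its tail is defined and is reachable from the source through $\Omega$. Fix $\chi$. Let $N_s$ be the number of live switches in layer $s$, and put
$$\Pi_s=\prod_{i\le s}(1+\ell_{\chi,i}/t),\qquad Y_s=N_s/\Pi_s.$$
Then $Y_1\le t$.

For $s<D$, let $R_s$ be the set of $\gamma$ for which $(\chi,s,\gamma)$ is reachable. We have $|R_s|\le\min\{N_s,M\}$. None of $R_s$, $N_s$ and $\Pi_s$ depends on $\eta_s$.

Given $(v_{s+1},f_{s+1},u^*_\chi)$, let $\nu_u$ be the measure formed by the weighted first coordinates of the list in layer $s+1$ at the question $(u,v_{s+1},f_{s+1},u^*_\chi)$. Put $\mu=\mu_{v_s}$ as in Lemma 7(c). Since $v_s$ is independent of $(v_{s+1},f_{s+1},u^*_\chi)$, we have $\mathbb E\|\mu\|^2\le3\varepsilon t^2$. Also $|\mu|\le t$, and $f_s$ is independent of $\mu$.

Average over $\eta_s$ alone. The Cauchy–Schwarz inequality gives
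$$\mathbb E_{\eta_s}Y_{s+1}=\frac{((f_s)_*\mu)(R_s)}{\Pi_s}\le\frac tM\,Y_s+\sqrt M\,\Big\|(f_s)_*\mu-\frac{|\mu|}M\mathbf 1\Big\|.$$
By (6), it follows that $\mathbb EY_{s+1}\le\frac18\mathbb EY_s+2t\sqrt{M\varepsilon}$. By (7), $\sqrt{M\varepsilon}\le(256t)^{-3}\le8^{-D}$. Restoring the index $\chi$, we obtain
$$\mathbb EY_{\chi,D}\le8^{1-D}t+4t\sqrt{M\varepsilon}\le16t\,8^{-D}. \tag{10}$$

Next consider pairs of answers, one from the list at $Q_{0,D}$ and one from the list at $Q_{1,D}$, whose final projections are defined and equal. Let $\Gamma$ be the sum, over these pairs, of the product of the two weights. Condition on the whole seed except $v^*,\eta_0^*,\eta_1^*$. The weighted third coordinates of the lists in the two chains give two families $\mu^0_v,\mu^1_v$ as in Lemma 7(c). By Cauchy–Schwarz, the conditional expectation of $\Gamma$ is $\mathbb E_{v^*}\langle\mu^0_{v^*},\mu^1_{v^*}\rangle\le3\varepsilon t^2$. Hence, by (7),
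$$\Pr[\Gamma\ge e^{-D}]\le3\varepsilon t^2e^D<1/4. \tag{11}$$

By (9)–(11) and Markov's inequality, some seed satisfies
$$\sum_{\chi,s}\ell_{\chi,s}\le tD,\qquad Y_{0,D}+Y_{1,D}\le128t\,8^{-D},\qquad\Gamma<e^{-D}.$$
For this seed, $\prod_{\chi,s}(1+\ell_{\chi,s}/t)\le e^D$. A single pair would therefore contribute at least $e^{-D}$ to $\Gamma$. So the two chains have disjoint sets of final projections. Moreover, the total number of live switches in the two last layers is at most
$$128t(e/8)^D\le128t\,2^{-D}\le r.$$

Consequently some $g\in\mathcal G$ maps every defined final projection of a live switch in chain $\chi$ to $1-\chi$, for both values of $\chi$. In the corresponding test, all live switches of layer $D$ are absent. Thus $\Omega$ fails this test.

By Lemma 5, $\mathrm{OPT}>tD|\mathcal Q|/4$. Comparing with (8), the two cases differ by a factor larger than $t/16\ge2^{-15}\rho$. $\blacksquare$

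### 5.4 Integrality Gap for Large Multiplicities

Beyond the range of Theorem 3, we can still bound what is achievable relative to (5).

**Theorem 4.** *Let $D\ge2$, $M=2^D$ and $n\ge2D^2M^2$. There is an instance of order $n$, with costs in $\{0,1,\infty\}$ and $l=k_{\max}=(D-1)M+1$, such that $\mathrm{LP}\le D$ and $\mathrm{OPT}>DM/4$. Its integrality gap is $\Omega(k_{\max}/\log k_{\max})$, which is $\Omega(\sqrt n/\log n)$ when $n=2D^2M^2$.*

**Proof.** Take inner nodes $(s,\gamma)\in[D-1]\times[M]$ and switches $(s,\gamma,j)\in[D]\times[M]\times[M]$. The head of a switch is $(s,\gamma)$ if $s<D$, and the sink otherwise. A random test chooses independent uniform permutations $\pi_{s,\gamma}$ of $[M]$. The tail is the source if $s=1$, and $(s-1,\pi_{s,\gamma}(j))$ otherwise.

Let $\Omega$ have $\ell_s$ switches in layer $s$, with $\sum_s\ell_s\le DM/4$. By the arithmetic–geometric mean inequality, its expected number of paths in a random test is
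$$M^{1-D}\prod_s\ell_s\le M4^{-D}=1/M.$$
There are at most $(DM^2+1)^{DM/4}\le M^{3DM/4}$ such sets. Each passes $DM$ independent tests with probability at most $M^{-DM}$. Hence there are $DM$ tests such that each of these sets fails at least one.

Apply Lemma 5 to these tests, with cost $1$ for the switches and cost $0$ for the auxiliary links. Then $\mathrm{OPT}>DM/4$. In every test, the value $M^{-2}$ on all switches is an acyclic unit flow, and so it is a convex combination of paths. As in Lemma 5, the auxiliary links complete each path to a full independent matching. With value $1$ on the auxiliary links, we obtain a solution of (5) of cost $D$. $\blacksquare$

## 6. Conclusions

For input matrices with a fixed number of columns, arbitrary link costs and forbidden links, we have obtained the randomized approximation ratio $O(\kappa/\ln(1+\kappa/\ln n))$, where $\kappa=\min\{q,2k_{\max}\}$. Its order is optimal for polylogarithmic $\kappa$ unless NP = RP. A ratio above logarithmic order is needed only when both the multiplicities and the number of input classes are large.

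Several questions remain. Unlike the two-stage algorithm of Zhang and Zhou, Algorithm 1 is randomized and solves a linear program, so a deterministic combinatorial version would be useful. The leading constant has not been determined. For $\kappa$ polynomial in $n$, we have proved an integrality gap but no matching hardness of approximation.
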